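# Limits of linear scaling and sublinear summation in the topographic stabilized supralinear network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the response to strong input of a topographic network of excitatory and inhibitory units with power-law input-output functions of power $n>1$. Ahmadian, Rubin and Miller (2013) argued that, once inhibition stabilizes such a network, rates grow at most linearly with input strength $c$ and responses to two stimuli typically add sublinearly. We show that neither conclusion holds uniformly in the size of the network. In a $d$-dimensional continuum, after an arbitrarily small random $C^2$ perturbation of any stimulus, every smooth connectivity yields steady-state peak rates of at least $c^{\,n(d+2)/(2n+d)-o(1)}$. This exponent is exact whenever total activity is $O(c)$. We then consider networks in which all connections share one smooth, positive, positive-definite kernel, and the two-population weight matrix has positive determinant and positive balanced rates. For an open and dense set of stimuli, strong input and a fine enough grid, we find the asymptotic form of the steady state and prove that it is unique, and locally stable if inhibition is not too slow. With $N$ units of each type, linear scaling begins only when the dimensionless input strength is of order $N^{1+2n/d}$. In the ring model of Ahmadian et al., with periodized Gaussians and their non-supersaturating weights, the summation weight for orthogonal gratings tends in the continuum to $1.17$, so that summation is supralinear. Other smooth unimodal stimuli give sublinear summation for weak input and arbitrarily supralinear summation for strong input.

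## 1 Introduction

Neurons in sensory cortex tend to sum weak stimuli linearly or supralinearly, and strong stimuli sublinearly. The stabilized supralinear network (SSN) explains this change by a power-law input-output function combined with feedback inhibition (Ahmadian et al., 2013; Rubin et al., 2015). Its behavior is governed by a dimensionless input strength $\alpha\propto c^{n-1}$.

Ahmadian et al. (2013) described large networks by two arguments. The first is a scaling argument. For $\alpha\gg1$ recurrent input must cancel feedforward input, so that net input grows as $c^{1/n}$ and rates grow at most as $c$ (see also Ahmadian & Miller, 2021). The second is a heuristic reduction of a ring of orientation-tuned units to two populations, under which this cancellation implies sublinear summation, or "normalization". The two-population model has since been analyzed in detail (Kraynyukova & Tchumatchenko, 2018). Ahmadian et al. asked whether comparably precise results can be obtained in higher dimensions.

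There is a known obstacle: smooth recurrent connections cannot cancel an input that is narrower than they are. Rosenbaum and Doiron (2014) showed that a spatially extended balanced network then has no balanced solution, and observed diverging peak rates. The ring model of Ahmadian et al. is in this situation, having stimulus width $30^\circ$ and connection width $32^\circ$.

Here we determine what the SSN does instead. The obstacle turns out to be generic. Activity concentrates on a shrinking set, and peak rates grow as
$$c^{\,n(d+2)/(2n+d)}.$$
For $n=2$ this is $c^{6/5}$ on a ring and $c^{4/3}$ on a sheet. We first establish the exponent in the continuum for arbitrary smooth connectivity. It is a lower bound for randomly perturbed stimuli, and an upper bound when total activity is $O(c)$. We then analyze networks with a shared kernel, in the parameter regime in which the two-population model has a positive linear response. There we obtain exact constants, the dependence on network size, uniqueness and local stability. Finally, we construct ring networks in that regime that are inhibition-stabilized and yet sum strong stimuli supralinearly.

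## 2 Setup: Equations for the Topographic Network

We place one excitatory ($E$) and one inhibitory ($I$) unit at each point of a regular grid on the torus $\mathbb T=(\mathbb R/\pi\mathbb Z)^d$. The grid contains $0$ and has spacing $\Delta$, so it has $N=(\pi/\Delta)^d$ points. An integral over units means $\Delta^d$ times the sum over the grid. We include the continuum as the case $\Delta=0$, $N=\infty$, in which rates are continuous functions.

We use the dimensionless variables of Ahmadian et al. If units have input-output function $k[\,\cdot\,]_+^n$, weights have scale $\psi$ and inputs have scale $c$, then the rates are $r=cy/\psi$ and $\alpha=kc^{n-1}\psi$. For $X\in\{E,I\}$,
$$\tau_X\frac{\partial y_X}{\partial t}=-y_X+\alpha[u_X]_+^n,\qquad u_X(\theta)=g_Xs(\theta)+\sum_Y\int W_{XY}(\theta,\theta')\,y_Y(\theta')\,d\theta'. \tag{1}$$
Here $n>1$, $g_X>0$, and the kernels $W_{XY}$ are smooth ($C^\infty$) and include the signs of the connections. The *stimulus* $s$ is a nonnegative $C^2$ function, not identically zero. Note that the net input $u_X$ is defined on all of $\mathbb T$, including points between units. The *total activity* is $\int(y_E+y_I)$.

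In these variables the scaling argument of Ahmadian et al. states that $y=O(1)$ for large $\alpha$. Our results involve the lengths
$$\ell=\alpha^{-1/(2n+d)},\qquad \varepsilon=\max(\ell,\Delta). \tag{2}$$
The letter $C$, and the constants implied by $O(\cdot)$, may depend on the kernels, the stimulus and the other fixed parameters. They never depend on $\alpha$, $N$ or the choice of steady state.

## 3 Scaling Argument

In this section we show that the peak of $y$ scales as $\ell^{-d}=\alpha^{d/(2n+d)}$. Since $r\propto cy$ and $\alpha\propto c^{n-1}$, this is the law stated in the Introduction.

**Result 1.** *Consider Eq. 1 in the continuum.*

*(a) For any stimulus, steady states whose total activity is bounded independently of $\alpha$ satisfy $\max_{X,\theta} y_X(\theta)\le C\alpha^{d/(2n+d)}$.*

*(b) Let $s_0$ be any stimulus and let $\eta>0$. Let $s$ be the random perturbation of $s_0$ in Eq. 5, whose $C^2$ size is proportional to $\eta$. With probability one, $s$ has the following property. For all smooth kernels $W_{XY}$, all $n>1$ and all $g_X>0$, every steady state satisfies*
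$$\max_{X,\theta} y_X(\theta)\ge\alpha^{d/(2n+d)-o(1)}\qquad(\alpha\to\infty).$$

In (b) the kernels may be chosen after the stimulus is known, and nothing is assumed about stability or total activity.

### 3.1 Upper bound for large $\alpha$

We allow a grid here, since we will need it later. Suppose that a function $f$ and the norm of its Hessian are bounded by $B$. Then, with $C$ depending only on $n$ and $d$,
$$\max_{\mathbb T} f\le CB\,\max\Big\{\Big(B^{-n}\!\int[f]_+^n\Big)^{2/(2n+d)},\ \Delta^2\Big\}. \tag{3}$$
To see this, suppose the maximum $f_*$ is positive. Then $f\ge f_*/2$ on the ball of radius $R=\sqrt{f_*/B}\le1$ about the maximizer. If $R<\sqrt d\,\Delta$, then $f_*\le dB\Delta^2$. Otherwise the grid cells centered in this ball cover the concentric ball of radius $R/2$. Hence $\int[f]_+^n\ge f_*^nR^d/C$, which gives Eq. 3.

If total activity is bounded, then $u_X$ is bounded in $C^2$ and $\int[u_X]_+^n\le C/\alpha$. It follows that
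$$\max_{\mathbb T}u_X\le C\varepsilon^2,\qquad \max y_X\le C\varepsilon^{-d}. \tag{4}$$
For $\Delta\le\ell$ the second inequality follows from the first, because $\alpha\ell^{2n}=\ell^{-d}$. For $\Delta>\ell$ it holds because $\Delta^dy_X(\theta)$ cannot exceed the total activity. This proves (a).

### 3.2 Lower bound for large $\alpha$

For each $j\ge2$ we divide $\mathbb T$ into $2^{jd}$ closed cubes of side $\pi2^{-j}$. We fix a smooth function with values in $[0,1]$ that equals 1 on a cube and vanishes outside the concentric cube of twice the side. Let $\chi_D$ be its rescaled copy for the cube $D$. With independent exponential variables $Z_D$ of mean 1, we set
$$s=s_0+\sum_{j\ge2}\delta_j\sum_{D\text{ of level }j}Z_D\chi_D,\qquad \delta_j=\eta\,4^{-j}j^{-3}. \tag{5}$$
By the Borel–Cantelli lemma, almost surely all $Z_D$ of level $j$ are at most $2dj$ for large $j$. Level $j$ then has $C^2$ norm $O(j^{-2})$, so $s$ is a stimulus.

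We will show that no smooth function $F$ can bring $s+F$ to threshold on many cubes without overshooting on one of them.

First fix $F$ and $j$. Call a cube of level $j$ *near* if $\max_D(s+F)\ge-\delta_j$, and *over* if $\max_D(s+F)>\delta_j$. Divide the cubes into $2^d$ classes by the parities of their coordinates, so that $\chi_D$ vanishes on the other cubes of its class. Condition on all variables except those of one class. The maxima on the cubes of that class are then independent, each being a constant plus $\delta_jZ_D$. Since the exponential distribution is memoryless, a near cube is over with conditional probability at least $e^{-2}$. (This use of exponential noise is borrowed from Kalai & Vempala, 2005.) Conditioning also on which cubes are near, we find
$$\Pr(\text{at least $L$ cubes of the class are near and none is over})\le(1-e^{-2})^L. \tag{6}$$

Next we let $F$ vary. The ball of radius $R$ in $C^p(\mathbb T)$ can be covered by $\exp(C(R/\delta)^{d/p})$ sup-norm balls of radius $\delta\le R$ (Kolmogorov & Tikhomirov, 1961). Given $0<\gamma<d$, choose an integer $p>d(d+4)/\gamma$, and take $R=2^{(d+1)j}$ and $\delta=\delta_j/2$. Then $R/\delta\le C2^{(d+4)j}$, so there are $\exp(o(2^{\gamma j}))$ balls. We apply Eq. 6 with $L=2^{\gamma j}$ to each center and each class. The resulting probabilities are summable over $j$. Hence, almost surely, for all large $j$ and all $F$,
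$$\|F\|_{C^p}\le2^{(d+1)j}\ \text{ and }\ s+F\le\delta_j/2\quad\Longrightarrow\quad \mathrm{vol}\{s+F\ge0\}\le C2^{-(d-\gamma)j}. \tag{7}$$
Indeed, for the center nearest to $F$ no cube is over, and every cube that meets $\{s+F\ge0\}$ is near. We fix an $s$ for which Eq. 7 holds for every rational $\gamma$. This condition makes no reference to the network.

Now take any network and a steady state with peak $y_*$. We may assume $y_*\le\ell^{-d}$, since otherwise there is nothing to prove. Then $u_X\le\ell^2$. Let $j$ be the largest integer with $\delta_j/2\ge\ell^2/\min_Xg_X$, so that $2^{-j}=\ell^{1+o(1)}$. The function $F=u_X/g_X-s$ has $C^p$ norm at most $C\ell^{-d}$, which is below $2^{(d+1)j}$ for large $\alpha$. By Eq. 7, the active units occupy a volume of at most $\ell^{d-\gamma+o(1)}$.

On the other hand, total activity is at least $1/C$, because recurrent input must reduce $u_X$ to at most $\ell^2$ at the maximum of $s$. Therefore $y_*\ge\ell^{-d+\gamma+o(1)}$. Letting $\gamma\to0$ proves (b).

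### 3.3 Comparison to the balanced network

Rosenbaum and Doiron (2014) and Ebsch and Rosenbaum (2018) described the response to uncancellable inputs by simulations and by a linear theory, which ceases to apply once units are silenced. Baker et al. (2020) allowed excess inhibition to silence units, obtaining "semi-balanced" states with finite limiting rates. Result 1 concerns a regime beyond both descriptions. When total activity is bounded, the fraction of active units tends to zero and the peak of $y$ diverges.

In the next section the semi-balanced limit will be a sum of point masses, and the rates will be set by how each mass is spread out. Related exponents and profiles are known for convex problems over measures (Chizat, 2022) and for regularized optimal transport (Garriz-Molina et al., 2024). Those analyses use a convex objective. An excitatory-inhibitory network has no evident objective of this kind, so its uniqueness and stability need separate arguments.

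## 4 Analyses of the Network with a Shared Kernel

As in the ring model of Ahmadian et al., we now give all four connection types the same shape:
$$W_{XE}=J_{XE}K(\theta-\theta'),\qquad W_{XI}=-J_{XI}K(\theta-\theta'),\qquad J_{XY}>0.$$
We assume that $K$ is smooth, even and strictly positive, with strictly positive Fourier coefficients. For a measure $\nu$ we write $K\nu(\theta)=\int K(\theta-\theta')\,d\nu(\theta')$. Rate profiles are regarded as measures through the integral over units. Except in Section 4.6, we assume
$$\mathrm{Det}\,\mathbf J=J_{EI}J_{IE}-J_{EE}J_{II}>0,\qquad \Omega_E=J_{II}g_E-J_{EI}g_I>0. \tag{8}$$
These imply $\Omega_I=J_{IE}g_E-J_{EE}g_I>0$. The balanced rates of the two-population model, $b_X=\Omega_X/\mathrm{Det}\,\mathbf J$, are then positive. They satisfy $J_{XE}b_E-J_{XI}b_I=-g_X$.

We define $\rho_X=y_X/b_X$, $v_X=u_X/g_X$, $\lambda_X=g_X^n/b_X$ and $a_X=J_{XE}b_E/g_X$. The steady-state equations become
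$$\rho_X=\alpha\lambda_X[v_X]_+^n,\qquad v_X=s+\sum_YM_{XY}K\rho_Y,\qquad \mathbf M=\begin{pmatrix}a_E&-1-a_E\\ a_I&-1-a_I\end{pmatrix}. \tag{9}$$
Here $a_I-a_E=b_E\Omega_I/(g_Eg_I)>0$. Thus $\mathrm{Det}\,\mathbf M=a_I-a_E>0$ and $\mathrm{Tr}\,\mathbf M<0$.

We call a stimulus *pinned* if there is a finite sum of point masses $\mu=\sum_jm_j\delta_{\theta_j}$, with $m_j>0$ and distinct $\theta_j$, such that the *gap*
$$V=K\mu-s$$
vanishes at the $\theta_j$, is positive elsewhere, and has a positive definite Hessian $H_j$ at each $\theta_j$. This is the analogue of the nondegeneracy condition used in sparse deconvolution by Duval and Peyré (2015).

By the *fine-grid limit* we mean $\alpha\to\infty$ with $\Delta/\ell\to0$, that is, $1\ll\alpha\ll N^{1+2n/d}$. It includes $\alpha\to\infty$ in the continuum. Under the assumptions of this section we shall find the following.

**Result 2.** *Pinned stimuli are open and dense among positive $C^2$ stimuli. For a pinned stimulus and sufficiently large $\alpha$ and $N$, a steady state exists, and every steady state satisfies*
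$$C^{-1}\min\{\alpha^{d/(2n+d)},N\}\le\max y_X\le C\min\{\alpha^{d/(2n+d)},N\},\qquad X=E,I. \tag{10}$$
*Only units within $C\varepsilon$ of the $\theta_j$ are active. In the fine-grid limit, locally uniformly in $x$,*
$$\frac{v_X(\theta_j+\ell x)}{\ell^2}\to h_{Xj}-\tfrac12x^TH_jx,\qquad h_{Xj}=\left(\frac{m_j\sqrt{\mathrm{Det}\,H_j}}{\lambda_XI_0}\right)^{2/(2n+d)}, \tag{11}$$
*where $I_0=\int_{\mathbb R^d}[1-|x|^2/2]_+^n\,dx$. Thus the $j$th bump of $y_X$ has height asymptotic to $g_X^nh_{Xj}^n\,\alpha^{d/(2n+d)}$.*

**Result 3.** *For a pinned stimulus, and sufficiently small $\ell$ and $\Delta/\ell$, the steady state is unique and its excitatory subnetwork is unstable by itself. For fixed time constants satisfying*
$$\frac{\tau_I}{\tau_E}<q_*=\frac{J_{II}\Omega_Ig_E}{J_{EE}\Omega_Eg_I}\,\min\left\{1,\left(\frac{g_I^n\Omega_E}{g_E^n\Omega_I}\right)^{2/(2n+d)}\right\}, \tag{12}$$
*and sufficiently small $\ell$ and $\Delta/\ell$, it is locally exponentially stable.*

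### 4.1 Which stimuli are pinned?

For a positive stimulus, consider $\mathcal E(\mu)=\frac12\int K\mu\,d\mu-\int s\,d\mu$ on nonnegative measures. It grows quadratically with the mass of $\mu$, because $K>0$, and it is weakly continuous on bounded sets. It therefore has a minimizer $\mu$. Adding a small point mass shows that $V=K\mu-s\ge0$, so $\mu\ne0$. Rescaling $\mu$ shows that $V=0$ on the support of $\mu$.

Approximate $\mu$ weakly by a finite sum $\mu'$ of point masses located in that support. Let $\chi\ge0$ be smooth and vanish only at these points, with positive definite Hessians there. For small $\eta>0$, the stimulus $s'=K\mu'-V-\eta\chi$ is pinned by $\mu'$, with gap $V+\eta\chi$. The difference $s'-s=K(\mu'-\mu)-\eta\chi$ can be made small in $C^2$, and indeed in any $C^p$. This proves density.

For openness, restrict $\mathcal E$ to sums of point masses. Its derivatives with respect to $m_j$ and $\theta_j$ are $V(\theta_j)$ and $m_j\nabla V(\theta_j)$. At a pinning measure these vanish, and the second variation is
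$$\int\!\!\int K(\theta-\theta')\,\delta\mu(\theta)\,\delta\mu(\theta')+\sum_jm_j\,\delta\theta_j^TH_j\,\delta\theta_j ,$$
where the distribution $\delta\mu$ is the first variation of $\mu$. Both terms are nonnegative. The second vanishes only if every $\delta\theta_j=0$, and then the first vanishes only if every $\delta m_j=0$. By the implicit function theorem, the critical point persists under small $C^2$ changes of $s$.

The new gap vanishes, along with its gradient, at the new points. Being $C^2$-close to $V$, it is strictly convex near those points and positive away from them. So the new stimulus is pinned.

### 4.2 Total activity and existence of a steady state

Take $\alpha\ge1$. For a steady state, let $A=\int(\rho_E+\rho_I)$ and $v_*=\max_{\mathbb T}[v_I]_+$. If $\rho_E\equiv0$, then either $A=0$ or $K\rho_I<s$ somewhere. In both cases $A\le\max s/\min K$.

Otherwise $v_E>0$ at some point. We evaluate there the identities
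$$(a_I-a_E)(K\rho_I-s)=a_Ev_I-a_Iv_E,\qquad a_IK\rho_E=v_I-s+(1+a_I)K\rho_I .$$
Since $\min K>0$, they give $A\le C(1+v_*)$. We now apply Eq. 3 to $v_I$, with $B=C(1+A)$ and $\int[v_I]_+^n\le A/\lambda_I$. This yields
$$A\le C+C(1+A)\max\{(1+A)^{-2(n-1)/(2n+d)},\ \Delta^2\}.$$
For small $\Delta$ this forces $A\le C$. In particular, Eq. 4 applies.

The bound on $A$ did not use the value of $\lambda_E$, and when $\lambda_E=0$ it does not use $\lambda_I$ either. So, at fixed $\alpha$, we can deform the compact map $\rho\mapsto(\alpha\lambda_X[v_X]_+^n)_X$ to zero by lowering first $\lambda_E$ and then $\lambda_I$. Along the way its fixed points have bounded $A$, hence bounded $v$, hence bounded $\rho$. By the Leray–Schauder theorem, a compact homotopy to the zero map with uniformly bounded fixed points has a fixed point at every stage. A steady state therefore exists.

### 4.3 Peak firing rates

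We measure errors in the reproducing kernel Hilbert space $\mathcal H$ of $K$. Writing $f=\sum_{\omega\in\mathbb Z^d}f_\omega e^{2i\omega\cdot\theta}$, its norm is $\|f\|^2=\sum|f_\omega|^2/K_\omega$. It contains the trigonometric polynomials, and $\langle K\nu,f\rangle=\int\bar f\,d\nu$. Since $K_\omega$ decays faster than any power, $\|f\|_{C^3}\le C\|f\|$.

Let $e_X=K(\rho_X-\mu)$. The rows of $\mathbf M$ sum to $-1$, so
$$v_X=-V+\zeta_X,\qquad \zeta_X=(\mathbf Me)_X=-e_I+a_X(e_E-e_I).$$
Integrating $v_I-v_E$ against $\rho_E-\rho_I$ gives
$$(a_I-a_E)\|e_E-e_I\|^2=\int(v_I-v_E)(\rho_E-\rho_I)\le\int(v_I\rho_E+v_E\rho_I)\le C\varepsilon^2. \tag{13}$$
Here we used $v_X\rho_X\ge0$ and Eq. 4. Thus $\zeta_X=-e_X+O(\varepsilon)$ in $\mathcal H$ for both populations.

Next we integrate $v_X$ against $\rho_X-\mu$. Using Eq. 4 again, together with $\int V\,d\mu=0$,
$$-C\varepsilon^2\le\int v_X\rho_X-\int v_X\,d\mu=-\int V\rho_X+\langle e_X,\zeta_X\rangle\le-\|e_X\|^2+C\varepsilon\|e_X\|. \tag{14}$$
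Therefore $\|e_X\|\le C\varepsilon$ and $\|\zeta_X\|\le C\varepsilon$.

Let $\theta_j$ be the pinning point nearest to $\theta$. We have $V(\theta)\ge|\theta-\theta_j|^2/C$ and $\zeta_X(\theta_j)=v_X(\theta_j)\le C\varepsilon^2$. Hence
$$v_X(\theta)\le-|\theta-\theta_j|^2/C+C\varepsilon|\theta-\theta_j|+C\varepsilon^2 .$$
So $v_X<0$ outside balls of radius $C\varepsilon$ about the $\theta_j$.

Pair $e_X$ with a trigonometric polynomial that equals 1 at $\theta_j$ and 0 at the other pinning points. This shows that the mass of $\rho_X$ in the $j$th ball is $m_j+O(\varepsilon)$. The units in this ball have total measure at most $C\varepsilon^d$, so $\max\rho_X\ge\varepsilon^{-d}/C$. Together with Eq. 4, this proves Eq. 10.

### 4.4 The shape of the bumps

Take any sequence of steady states in the fine-grid limit, so that eventually $\varepsilon=\ell$. The numbers $\zeta_X(\theta_j)/\ell^2$ are bounded above by Eq. 4. They are bounded below because some unit within $C\ell$ of $\theta_j$ is active and $|\nabla\zeta_X|\le C\ell$.

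We pass to a subsequence on which these numbers converge and $\zeta_X/\ell$ converges weakly in $\mathcal H$, hence in $C^2$, to some $U_X$. This limit lies in the subspace $\mathcal H_0$ of functions that vanish at every $\theta_j$. Taylor expansion gives, for some constants $h_{Xj}$,
$$\frac{v_X(\theta_j+\ell x)}{\ell^2}\to h_{Xj}-\tfrac12(x-\xi_{Xj})^TH_j(x-\xi_{Xj}),\qquad \xi_{Xj}=H_j^{-1}\nabla U_X(\theta_j).$$
Now $\ell^d\rho_X=\lambda_X[v_X/\ell^2]_+^n$, and sums over the rescaled grid converge to integrals. The mass of the bump therefore tends to $\lambda_XI_0h_{Xj}^{n+d/2}/\sqrt{\mathrm{Det}\,H_j}$. Equating this to $m_j$ gives the value of $h_{Xj}$ in Eq. 11.

It remains to show that the displacements $\xi_{Xj}$ vanish. Define a nonnegative operator $Q$ of finite rank on $\mathcal H_0$ by
$$\langle Qf,f'\rangle=\sum_jm_j\,\nabla f'(\theta_j)^*H_j^{-1}\nabla f(\theta_j). \tag{15}$$
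For real $f\in\mathcal H_0$,
$$\langle e_X/\ell,f\rangle=\frac1\ell\int f\rho_X\ \to\ \sum_jm_j\nabla f(\theta_j)\cdot\xi_{Xj}=\langle QU_X,f\rangle .$$
Since $\zeta=\mathbf Me$, we obtain $U=\mathbf MQU$. For every eigenvalue $\gamma\ge0$ of $Q$,
$$\mathrm{Det}(\mathbf 1-\gamma\mathbf M)=1-\gamma\,\mathrm{Tr}\,\mathbf M+\gamma^2\,\mathrm{Det}\,\mathbf M>0 .$$
Hence $U=0$. The limit does not depend on the subsequence, which completes the proof of Result 2.

### 4.5 When is the steady state stable and unique?

We again argue along an arbitrary sequence in the fine-grid limit. Let $\phi_X=n\alpha\lambda_X[v_X]_+^{n-1}$ be the gain, and let $\mathbf T=\mathrm{diag}(\tau_E,\tau_I)$. The vector field in Eq. 1 is continuously differentiable in the sup norm, and its linearization is $-\mathbf T^{-1}$ plus a compact operator. It therefore suffices to exclude eigenvalues $z$ with $\mathrm{Re}\,z\ge0$.

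An eigenfunction satisfies $(1+\tau_Xz)\,\delta\rho_X=\phi_X(\mathbf Mf)_X$, where $f_X=K\delta\rho_X$. Define self-adjoint operators on $\mathcal H$ by $G_X=K\phi_X$, and let $\mathbf G=\mathrm{diag}(G_E,G_I)$. Applying $K$ gives
$$(\mathbf{GM}-\mathbf 1-z\mathbf T)f=0. \tag{16}$$
If $f=0$ then $\delta\rho=0$, so we need to show that this operator is injective. We do so by approximating $G_E$ and $G_I$ by commuting operators.

**The effective weights.** By Eq. 11, within a fixed ball that contains its support,
$$\ell^{d+2}\phi_X(\theta_j+\ell x)\to\Phi(x)=n\lambda_X[h_{Xj}-\tfrac12x^TH_jx]_+^{n-1}$$
uniformly. The moments of $\Phi$ are
$$\int\Phi=\frac{(n+d/2)\,m_j}{h_{Xj}}=\kappa_Xp_j,\qquad \int x\,\Phi=0,\qquad \int xx^T\Phi=m_jH_j^{-1},$$
where $\kappa_X=\lambda_X^{2/(2n+d)}$ and $p_j>0$ does not depend on $X$. The first identity follows by differentiating the mass with respect to $h_{Xj}$. The last follows by integration by parts, since $-\Phi H_jx$ is the gradient of the limiting profile of $\ell^d\rho_X$.

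Define $P$ by $\langle Pf,f\rangle=\sum_jp_j|f(\theta_j)|^2$. It vanishes on $\mathcal H_0$ and is positive definite on the finite-dimensional space $\mathcal H_0^\perp$. Extend $Q$ by zero on $\mathcal H_0^\perp$, and set
$$G_X^0=\kappa_X\ell^{-2}P+Q,\qquad S=1+\ell^{-2}P+Q .$$
We claim that, uniformly over $f\in\mathcal H$,
$$|\langle(G_X-G_X^0)f,f\rangle|\le o(1)\,\langle Sf,f\rangle. \tag{17}$$
To see this, insert $f(\theta_j+\ell x)=f(\theta_j)+\ell x\cdot\nabla f(\theta_j)+O(\ell^2\|f\|)$ into $\langle G_Xf,f\rangle=\int\phi_X|f|^2$. Up to the error allowed in Eq. 17, the moments give $\kappa_X\ell^{-2}\langle Pf,f\rangle$ plus the sum in Eq. 15 with $f'=f$. Let $f_\perp$ be the component of $f$ in $\mathcal H_0^\perp$. That sum differs from $\langle Qf,f\rangle$ by at most $C\|f\|\,\|f_\perp\|\le C\ell\langle Sf,f\rangle$, which proves the claim.

**Reduction to 2-dimensional systems.** We replace $\mathbf G$ by $\mathbf G^0$ in Eq. 16. On the joint eigenspaces of $P$ and $Q$, the operator becomes the $2\times2$ matrix
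$$\gamma\boldsymbol\Lambda\mathbf M-t\mathbf 1-z\mathbf T,\qquad t=1, \tag{18}$$
where $1+\gamma$ is the corresponding eigenvalue of $S$. There are two cases.

1. On $\mathcal H_0$, we have $\boldsymbol\Lambda=\mathbf 1$ and $\gamma\ge0$.
2. On $\mathcal H_0^\perp$, we have $\boldsymbol\Lambda=\mathrm{diag}(\kappa_E,\kappa_I)$ and $\gamma\ge\ell^{-2}/C$.

Eq. 12 can be written as $\tau_I/\tau_E<\frac{1+a_I}{a_E}\min\{1,\kappa_I/\kappa_E\}$. It says exactly that $\mathrm{Tr}(\mathbf T^{-1}\boldsymbol\Lambda\mathbf M)<0$ in both cases.

Now let $(\gamma,t)$ range over a closed cone. We take $\gamma,t\ge0$ in case 1, and $0\le t\le\eta\gamma$ with a small fixed $\eta$ in case 2. Away from the origin, $\mathbf T^{-1}(\gamma\boldsymbol\Lambda\mathbf M-t\mathbf 1)$ has negative trace and positive determinant on this cone. The matrix in Eq. 18 is therefore invertible whenever $\mathrm{Re}\,z\ge0$ and $(\gamma,t,z)\ne0$. By homogeneity and compactness, its smallest singular value is at least $(\gamma+t+|z|)/C$. For small $\ell$, all the blocks that occur lie in these cones.

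Let $R=(S+|z|)^{-1/2}$, acting on each population. We have shown that $R(\mathbf G^0\mathbf M-\mathbf 1-z\mathbf T)R$ has an inverse of norm at most $C$. By Eq. 17, $R(\mathbf G-\mathbf G^0)\mathbf MR$ has norm $o(1)$, uniformly in $z$. So Eq. 16 forces $f=0$, and the steady state is stable.

**Uniqueness.** The difference of two steady states, with net inputs $v$ and $v'$, satisfies the eigenvalue equation with $z=0$ and the averaged gain
$$\phi_X=n\alpha\lambda_X\int_0^1[(1-t)v_X+tv_X']_+^{n-1}\,dt .$$
Both states obey Result 2, so this gain has the same rescaled limit $\Phi$. The argument above, applied with any time constants that satisfy Eq. 12, shows that the difference is zero.

**Instability of the excitatory subnetwork.** By Eq. 17, the compact operator $G_E$ has an eigenfunction $f$ with eigenvalue $\gamma\ge\ell^{-2}/C$. With inhibitory rates frozen, the perturbation $\phi_Ef$ grows at the rate $(a_E\gamma-1)/\tau_E>0$. This completes the proof of Result 3.

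In sum, the network is stabilized by inhibition, but its peak rates keep growing faster than $c$ until the bumps are as narrow as the grid. By Eq. 10, the peak of $y$ comes within a constant factor of its final size only when $\alpha$ reaches order $N^{1+2n/d}$. On a ring with $n=2$, this is $N^5$.

### 4.6 The case $\Omega_E<0$

When $\Omega_E<0$, the two-population model has a steady state with no excitatory activity at strong input, the end point of "supersaturation" (Ahmadian et al., 2013). For a pinned stimulus the same is true here, and the inhibitory units obey the scaling of Result 2.

Our proofs used only Eq. 9 with $0<a_E<a_I$. Apply them to an auxiliary network with $\lambda_E=\lambda_I=\lambda=g_I^{n-1}J_{II}$. The first integral in Eq. 13 is then nonpositive, because $[\,\cdot\,]_+^n$ is nondecreasing. Hence $\rho_E=\rho_I=\rho$, and $\rho=\alpha\lambda[s-K\rho]_+^n$.

In the original network, set $y_E=0$ and $y_I=g_I\rho/J_{II}$. This solves the inhibitory equation and gives
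$$u_E=g_E(s-K\rho)+\Omega_EK\rho/J_{II}.$$
For small $\varepsilon$ this is negative, since $s-K\rho\le C\varepsilon^2$ and $K\rho\ge1/C$. We thus have a steady state. It is stable for all time constants, because $\phi_E=0$ and $\phi_IK$ has nonnegative spectrum. We do not claim that it is unique.

## 5 Conditions for Normalization in the Ring Model

We now take $d=1$, so that $\theta$ is preferred orientation. One grating gives the stimulus $s(\theta)$, the orthogonal grating gives $s(\theta+\pi/2)$, and the pair gives their sum. Let $R_1$, $R_2$ and $R_{12}$ be the corresponding responses of the $E$ or $I$ unit at $\theta=0$. Following Ahmadian et al., the summation weight is
$$w=\frac{R_{12}}{R_1+R_2},$$
and normalization means $w<1$.

Suppose that one grating is pinned by $\delta_0$, with curvature $H_1=V''(0)$. Suppose also that the pair is pinned by $m(\delta_0+\delta_{\pi/2})$, with curvature $H_2$. Result 2 gives $R_2=0$ for small $\varepsilon$. In the fine-grid limit, for both populations,
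$$w\to w_\infty=\left(m^2H_2/H_1\right)^{n/(2n+1)}. \tag{19}$$
Thus strong input is normalized if $m^2H_2<H_1$, and is summed supralinearly if $m^2H_2>H_1$. Within the regime of Eq. 8, the connection strengths $J_{XY}$ play no role in this condition.

We use the periodized Gaussians $\mathcal G_\sigma(\theta)\propto\sum_je^{-(\theta+j\pi)^2/2\sigma^2}$, normalized so that $\mathcal G_\sigma(0)=1$. Ahmadian et al. instead used the Gaussian of the shortest distance around the ring. At their widths the two differ by less than $0.02$. However, theirs has a corner at $90^\circ$, and our results are for the smooth version.

**Result 4.** *Let $K=\mathcal G_{32^\circ}$, and assume Eq. 8.*

*(a) For $s=\mathcal G_{30^\circ}$ and every $n>1$, $w$ tends in the fine-grid limit to $w_\infty\approx1.49^{\,n/(2n+1)}>1$. For $n=2$, $w_\infty\approx1.17$.*

*(b) There are smooth, even, unimodal stimuli for which $w_\infty$ is arbitrarily large. If also $J_{XE}g_E^n<J_{XI}g_I^n$ for $X=E,I$, these stimuli give $w<1$ for all sufficiently small $\alpha$, on the branch of steady states that starts at zero.*

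Two of the five parameter sets of Ahmadian et al. satisfy Eq. 8. They are columns C and D of their Figures 2–4, with $n=2$ and $g_E=g_I=1$:

| | $J_{EE}$ | $J_{EI}$ | $J_{IE}$ | $J_{II}$ | $\mathrm{Det}\,\mathbf J$ | $\Omega_E$ | $\Omega_I$ | $q_*$ |
|---|---|---|---|---|---|---|---|---|
| C | 2.5 | 1.3 | 4.7 | 2.2 | 0.61 | 0.9 | 2.2 | 1.50 |
| D | 0.8 | 1.3 | 3.6 | 5.0 | 0.68 | 3.7 | 2.8 | 4.73 |

They used $\tau_I/\tau_E=0.5$. By Result 3, the supralinearly summing states are therefore unique and stable for both sets. Set D also satisfies the extra condition in (b).

### 5.1 Gaussian stimuli

With $\sigma$ in radians, the Fourier coefficients of $\mathcal G_\sigma$ are proportional to $e^{-2\sigma^2\omega^2}>0$. Jacobi's triple product identity gives
$$\mathcal G_\sigma(\theta)=\prod_{j\ge1}(1-c_j\sin^2\theta),\qquad c_j=\mathrm{sech}^2\big((2j-1)\sigma^2\big). \tag{20}$$
Each $c_j$ decreases with $\sigma$. So for $\sigma'<\sigma$, the difference $\mathcal G_\sigma-\mathcal G_{\sigma'}$ is positive except at $0$, where it has positive curvature. Thus, for $K=\mathcal G_\sigma$, any narrower Gaussian $s=\mathcal G_{\sigma'}$ is pinned by $\delta_0$.

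Adding a copy shifted by $\pi/2$ removes the odd Fourier modes, so
$$\mathcal G_\sigma(\theta)+\mathcal G_\sigma(\theta+\pi/2)=\big(1+\mathcal G_\sigma(\pi/2)\big)\,\mathcal G_{2\sigma}(2\theta). \tag{21}$$
Take $m=(1+s(\pi/2))/(1+K(\pi/2))$. The gap for the pair is then $(1+s(\pi/2))\,(\mathcal G_{2\sigma}-\mathcal G_{2\sigma'})(2\theta)$. So the pair is pinned as well, and Eq. 19 applies whenever $\sigma'<\sigma$.

To evaluate it, we measure angles in units of $90^\circ$, which leaves $H_2/H_1$ unchanged. Put $B=(90^\circ/\sigma)^2$. At the two widths in question, with errors below $10^{-4}$,
$$\mathcal G_\sigma''(0)=-B,\qquad \mathcal G_\sigma(90^\circ)=2e^{-B/2},\qquad \mathcal G_\sigma''(90^\circ)=2B(B-1)e^{-B/2}.$$
For $K$ these three numbers are $-7.910$, $0.0383$ and $2.094$. For $s$ they are $-9.000$, $0.0222$ and $1.600$. Hence
$$m\approx0.9845,\qquad H_1\approx1.090,\qquad H_2\approx7.400-5.816\,m\approx1.67 .$$
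This gives $m^2H_2/H_1\approx1.49$, proving (a).

The second grating lowers the mass of each bump by about 1.5%. But the inhibition it recruits is stronger on the flanks of the bump than at its center. The bump narrows, and its peak rises.

The order of limits matters. Fix a large even $N$ and let $\alpha\to\infty$. The $\rho_X$ are at most $CN$, so $v_X\le C(N/\alpha)^{1/n}$ on the grid. Since $\mu$ is supported on the grid, this bound can replace $C\varepsilon^2$ in Eqs. 13–14. It follows that $\rho_X\to\mu$ and $w\to m\approx0.98$.

In sum, $w$ approaches $1.17$ for $1\ll\alpha\ll N^5$, and approaches $0.98$ as $\alpha\to\infty$ at fixed even $N$. The two-population reduction of Ahmadian et al. predicts neither value. Its limit is the ratio of its effective couplings for one and two gratings, $0.774/1.024\approx0.76$.

### 5.2 Can the transition run backwards?

Put $x=\sin^2\theta$, and write Eq. 20 for $\sigma=32^\circ$ as $K=F(x)=\prod_j(1-c_jx)$. Let $K_\perp=F(1)$ and $a=\sum_jc_j=-K''(0)/2\approx1.60$. For $0\le t<1$ we define
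$$s_t=\frac{F(x)-K_\perp+t\,aK_\perp\,x(1-x)(1-2x)}{1-K_\perp}. \tag{22}$$
We have $F'\le-aK_\perp$ on $[0,1]$, while the cubic $x(1-x)(1-2x)$ has derivative at most 1 there. So $s_t$ decreases strictly from 1 at $\theta=0$ to 0 at $\theta=\pi/2$.

For one grating the gap is
$$K-s_t=\frac{K_\perp}{1-K_\perp}\big(1-F(x)-t\,a\,x(1-x)(1-2x)\big).$$
This is positive for $0<x\le1$, because $a<2$ gives $1-F\ge1-e^{-ax}\ge ax(1-ax/2)>ax(1-x)$. Its curvature at $0$ is
$$H_1=2aK_\perp(1-t)/(1-K_\perp).$$

Shifting $\theta$ by $\pi/2$ replaces $x$ by $1-x$ and reverses the sign of the cubic. The stimulus for the pair therefore does not depend on $t$. Taking $m=1/(1+K_\perp)$ and using Eq. 21, we find that its gap is
$$\frac{2K_\perp}{1-K_\perp}\big(1-\mathcal G_{2\sigma}(2\theta)\big).$$
The pair is thus pinned, with $m$ and $H_2$ independent of $t$. By Eq. 19, $w_\infty\propto(1-t)^{-n/(2n+1)}$, which diverges as $t\to1$.

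For small $\alpha$ and any stimulus $s$, the implicit function theorem gives $y_X=\alpha g_X^ns^n+O(\alpha^2)$. Hence
$$u_X(0)=g_Xs(0)+\alpha\,(J_{XE}g_E^n-J_{XI}g_I^n)\int K(\theta)s(\theta)^n\,d\theta+O(\alpha^2).$$
Adding the second grating to $s_t$ leaves the stimulus unchanged at $0$ and increases it everywhere else. If the coefficient in parentheses is negative and $N\ge2$, it follows that $R_{12}<R_1$ for small $\alpha$. So $w<1$, which proves (b).

## 6 Discussion

We have shown how far the strong-input theory of the SSN extends to large topographic networks. For shared-kernel networks satisfying Eq. 8 and generic stimuli, much of the two-population picture survives in the fine-grid limit. Total activity grows linearly with input, the steady state is unique, and sufficiently fast inhibition stabilizes it.

The conclusions about individual responses do not survive. Peak rates grow with the exponent $n(d+2)/(2n+d)$, and for randomly perturbed stimuli no smooth connectivity lowers this exponent in the continuum. As the number $d$ of stimulus dimensions grows, the exponent approaches the value $n$ of an unconnected neuron. Nor does stabilization imply normalization. For the pinned ring stimuli of Section 5, summation of strong inputs is decided by the shapes of the stimulus and the kernel, and the transition can run from sublinear to supralinear.

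Our results are asymptotic. On a ring with $n=2$ the bumps narrow only as $\alpha^{-1/5}$, so the regime we describe may well lie beyond the dynamic range of cortex. The results do not conflict with the sublinear summation that Ahmadian et al. found in simulations at moderate $\alpha$. They show that such summation cannot be deduced from large-$\alpha$ scaling alone, which is consistent with the view that it belongs to a loosely balanced regime (Ahmadian & Miller, 2021).

Several questions remain open. How wide is the range of $\alpha$ over which the Gaussian ring normalizes? Is the steady state of Result 3 globally attracting? What replaces Eq. 11 when the four connection types have different widths, so that excitatory and inhibitory bumps need not coincide? Finally, our lower bound uses the smoothness of the connectivity. Can connections with a cusp at zero distance, or a strong purely local component, restore linear scaling uniformly in the size of the network?
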